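# Consistency in ϕ-Divergence and Optimality of Modified Histogram Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a density $f$ can be estimated consistently in a ϕ-divergence, given information on its distance to a reference density $g$. For every ϕ we identify a number $B_\phi(f,g)$ that depends only on the law of $f/g$. The limiting error of the modified histogram is at most this number, while that of any $L_1$-consistent estimate is at least this number for a typical density with the same law of $f/g$. Hence, on a class defined by divergence constraints, the modified histogram is consistent whenever some estimate is. Finiteness of $D_\phi(f,g)$ suffices for consistent estimation if and only if $\phi(0)<\infty$ and $L(tL(t))=O(L(t))$, where $L(t)=1+\phi(t)/t$. The same condition decides whether any two estimates can be combined into one that is consistent wherever either of them is. No estimate is $\chi^2$-consistent for all densities on $[0,1]$ bounded by 2. For every ϕ, the reference density can be selected from a countable list at no asymptotic cost.

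*Index Terms* — Modified histogram estimate, ϕ-divergence, universal consistency, reference density, Baire category.

*AMS Classification:* 62G07, 62G20, 62B10.

## 1 Introduction

Convergence of a density estimate in $L_1$ is too weak for several of its uses. Code lengths are governed by the information divergence, and the variance of importance weights by the $\chi^2$-divergence. These are examples of ϕ-divergences (Liese and Vajda [1]). When the divergence is unbounded, some prior knowledge is required. Barron [2] and Barron, Györfi and van der Meulen [3] supplied it in the form of a reference density.

Let $X_1,\dots,X_n$ be independent observations with density $f$, distribution $\mu$ and empirical measure $\mu_n$, on a Borel set $\mathcal X\subset\mathbb R^d$.

- Fix a positive density $g$ on $\mathcal X$, with distribution $\nu$.
- Take partitions $P_n$ of $\mathcal X$ into $\ell_n$ cells of equal $\nu$-measure, and write $A_n(x)$ for the cell containing $x$.
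- For a weight $a_n\in(0,1)$, the *modified histogram* is
$$f_n(x)=\big[(1-a_n)\,\ell_n\,\mu_n(A_n(x))+a_n\big]\,g(x).\tag{1}$$

Barron's weight is $a_n=1/(1+n/\ell_n)$.

This estimate is consistent in information divergence as soon as the divergence between $f$ and $g$ is finite [3]. Györfi, Liese, Vajda and van der Meulen [4] obtain $\chi^2$-consistency under additional restrictions. Berlinet, Vajda and van der Meulen [5] treat functions with $\phi(0)<\infty$ and $\phi(t)=O(t\log t)$ and, under further assumptions, functions of quadratic growth. These are sufficient conditions for one estimate. To our knowledge, it has remained unknown which restrictions are due to that estimate and which are due to the problem. For information divergence on a countable alphabet, the need for a reference distribution goes back to Kieffer [6] and Györfi, Páli and van der Meulen [7].

Berlinet, Biau and Rouvière [8] select $g$ and $P_n$ in $L_1$ by the combinatorial method of Devroye and Lugosi [9], and ask whether selection extends to ϕ-divergences. Positive results exist for information divergence (Yang [10]) and Hellinger distance (Baraud, Birgé and Sart [11], Compton and Li [12]). Bousquet, Kane and Moran [13] raise a related question for finitely many fixed densities.

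This article settles both questions at the level of consistency, with no growth condition on ϕ. It gives no rates of convergence. The lower bound combines two classical devices: hiding structure below the resolution of the sample (see Devroye [14] and [13]), and Baire category, used by Freedman [15] to prove inconsistency of Bayes estimates. Section 2 states the results, Section 3 applies them to the usual divergences, and Section 4 contains the proofs.

## 2 Consistency and selection

### 2.1 The residual bias

Throughout, $\phi:(0,\infty)\to[0,\infty)$ is convex, $\phi(1)=0$, and ϕ does not vanish on any neighborhood of 1. Nonnegativity is a normalization, obtained by subtracting a tangent. Write $\phi(0)=\phi(0+)$ and
$$\Phi(s,t)=t\,\phi(s/t),\qquad D_\phi(f,q)=\int\Phi(f,q),$$
with $\Phi(s,0)=s\lim_{r\to\infty}\phi(r)/r$ and $\Phi(0,0)=0$. The function $\Phi$ is convex and lower semicontinuous on $[0,\infty)^2$.

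An *estimate* is a sequence of densities $\hat f_n(\cdot\,;X_1,\dots,X_n)$, jointly measurable in all arguments. It is *consistent at $f$* if $D_\phi(f,\hat f_n)\to0$ in probability. This implies $L_1$-consistency. Indeed ϕ is positive on one side of 1, so one of $(t-1)_+$ and $(1-t)_+$ is bounded by $\varepsilon+C_\varepsilon\phi(t)$ for every $\varepsilon>0$.

For a finite Borel partition $P$, let $f_P=g\,\mu(A)/\nu(A)$ on each cell $A$. We define the *residual bias*
$$B_\phi(f,g)=\lim_{\delta\downarrow0}\ \sup\Big\{D_\phi(f,f_P):\int|f-f_P|<\delta\Big\}\in[0,\infty].$$
Let $\mathcal R(f)$ be the set of densities $f'$ such that $f'/g$ and $f/g$ have the same law under $\nu$. It is closed in $L_1$. No divergence from $g$ distinguishes between its members, and $B_\phi(\cdot,g)$ is constant on it (Lemma 4.1).

### 2.2 Optimality of the modified histogram

We always assume that $\int|f-f_{P_n}|\to0$ for every $f$. On the line, the quantile partitions of $g$ have this property when $\ell_n\to\infty$. In general one may transport the regular partitions of $[0,1]$ by a measure isomorphism. Unless otherwise stated, the weights satisfy
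$$a_n\to0,\qquad \frac{n\,a_n^2}{\ell_n\log n}\to\infty.\tag{2}$$

**Theorem 2.1** *(a) For every ϕ and every $f$, almost surely $\int|f_n-f|\to0$ and*
$$\limsup_{n\to\infty}D_\phi(f,f_n)\le B_\phi(f,g).$$

*(b) Suppose that $\phi(2t)+\phi(t/2)\le C(1+t+\phi(t))$ for all $t$, and that $B_\phi(f,g)=0$. With Barron's weight and $\ell_n=o(n)$, we have $\mathbf E\,D_\phi(f,f_n)\to0$.*

The next theorem shows that the residual bias, although defined through histograms, is an obstacle for all estimates.

**Theorem 2.2** *Let ϕ and $f$ be arbitrary. Let $\hat f_n$ be an estimate that is $L_1$-consistent in probability at $f'_P$, for every $f'\in\mathcal R(f)$ and every finite partition $P$. Then, for all $f'$ in a dense $G_\delta$ subset of $\mathcal R(f)$,*
$$\limsup_{n\to\infty}\mathbf P_{f'}\big\{D_\phi(f',\hat f_n)>b\big\}=1\qquad\text{for every }b<B_\phi(f,g).$$

Thus, among universally $L_1$-consistent estimates, the smallest worst-case limiting error on $\mathcal R(f)$ is exactly $B_\phi(f,g)$. The estimate (1) attains it for all ϕ and $f$ at once.

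Call a class $\mathcal F$ *monotone* if it contains, with $f$, every density $f'$ such that $\int\psi(f'/g)\,d\nu\le\int\psi(f/g)\,d\nu$ for all convex $\psi\ge0$. Any class defined by bounds on $f/g$, or by upper bounds or finiteness conditions on divergences from $g$, is monotone. By Jensen's inequality, a monotone class containing $f$ contains all the densities $f'$ and $f'_P$ of Theorem 2.2. This gives the following.

**Corollary 2.1** *Some estimate is consistent on a monotone class $\mathcal F$ if and only if $B_\phi(f,g)=0$ for all $f\in\mathcal F$. In that case the modified histogram is almost surely consistent on $\mathcal F$.*

### 2.3 Explicit criteria

Put $L(t)=1+\phi(t)/t$ for $t\ge1$ and $L(t)=1$ for $t<1$. This function is continuous and nondecreasing. Define
$$\phi^\#(t)=\sup_{s\ge0}\{tL(s)-s\}.$$

**Theorem 2.3** *We have $B_\phi(f,g)=0$ if*
$$\phi(0)<\infty\quad\text{and}\quad\int\phi^\#(cf/g)\,d\nu<\infty\ \text{ for all }c>0.$$
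*When $f$ vanishes on a set of positive measure, this condition is also necessary.*

We can now say for which divergences the theorem of Barron, Györfi and van der Meulen remains true, and for which ones selection among arbitrary estimates is possible.

**Theorem 2.4** *For any ϕ and $g$, the following are equivalent.*

*(i) $\phi(0)<\infty$ and $L(tL(t))=O(L(t))$ as $t\to\infty$.*

*(ii) The modified histogram is almost surely consistent at every $f$ with $D_\phi(f,g)<\infty$.*

*(iii) Some estimate is consistent at every $f$ with $D_\phi(f,g)<\infty$.*

*(iv) Given countably many estimates, some estimate is consistent at every density at which at least one of them is.*

*(v) The same holds for any two estimates.*

*Under these conditions, an arbitrary class $\mathcal F$ admits a consistent estimate if and only if there is a positive density $g'$ with $D_\phi(f,g')<\infty$ for all $f\in\mathcal F$.*

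In particular, any class that can be estimated consistently in information divergence can be so estimated by a modified histogram.

When (i) fails, the question of [8] has a negative answer for general candidates. Suppose that a procedure, given any two densities $q_1,q_2$ and $m$ observations, had expected error at most $C\min_iD_\phi(f,q_i)+\varepsilon_m$, with $C$ and $\varepsilon_m\to0$ independent of $f,q_1,q_2$. Splitting the sample would then give (v).

### 2.4 Selecting the reference density

For modified histograms themselves, selection is possible in every divergence.

**Theorem 2.5** *Let ϕ be arbitrary and let $g_1,g_2,\dots$ be positive densities. There is an estimate $\hat f_n$ such that, for every $f$,*
$$\limsup_{n\to\infty}D_\phi(f,\hat f_n)\le\inf_kB_\phi(f,g_k)\qquad\text{almost surely.}$$

The partition may also be selected from the data, and an $L_1$ rule is enough for that purpose; see the end of the proof of Theorem 2.1(a).

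## 3 Examples

### 3.1 The threshold

Condition (i) of Theorem 2.4 holds for all bounded divergences. When $\phi(0)<\infty$, it also holds if $\phi(t)\asymp t(\log t)^p$ at infinity, for any $p>0$.

Let $\phi(0)<\infty$ and $\phi(t)\asymp t\exp((\log t)^\gamma)$ with $0<\gamma<1$. With $x=\log t$, we have $(x+x^\gamma)^\gamma-x^\gamma\sim\gamma x^{2\gamma-1}$. So (i) holds exactly when $\gamma\le1/2$, and the critical growth in this scale is $t\,e^{\sqrt{\log t}}$.

The condition fails for every power $t^\alpha$ with $\alpha>1$. It also fails for the reversed information divergence, the Jeffreys divergence and Neyman's $\chi^2$, all of which have $\phi(0)=\infty$.

### 3.2 The χ²-divergence

**Proposition 3.1** *If $\phi(t)=(t-1)^2$ and $f/g$ is bounded, then*
$$B_\phi(f,g)=\|f/g\|_\infty\;\nu\{f=0\}.$$

Take $g$ uniform on $[0,1]$ and $f$ uniform on a set $E$ of measure $1/2$. Then $B_\phi(f,g)=1=D_\phi(f,g)$. For a typical $E$ in the sense of category, a given universally $L_1$-consistent estimate is therefore, along a subsequence, asymptotically no better than $g$, which ignores the data. By Corollary 2.1, no estimate is $\chi^2$-consistent for all densities bounded by 2.

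### 3.3 Power divergences

Let $\phi_\alpha(t)=(t^\alpha-1-\alpha(t-1))/(\alpha(\alpha-1))$. For $p>1$ and $r\ge0$, let $\mathcal F_{p,r}$ be the monotone class on which $(f/g)^p$ and $(f/g)^{-r}$ are $\nu$-integrable. The second condition is void when $r=0$.

**Proposition 3.2** *For $\alpha>1$, some estimate is $\phi_\alpha$-consistent on $\mathcal F_{p,r}$ if and only if*
$$\frac1{p-1}+\frac1{r+1}\le\frac1{\alpha-1}.$$
*For $\alpha<0$ and $r>0$, the necessary and sufficient condition is $(1+|\alpha|)/p+|\alpha|/r\le1$.*

For the $\chi^2$-divergence the condition reads $(p-2)\,r\ge1$.

## 4 Proofs

We work with ratios. Write $u=f/g$ and $u_P=f_P/g$, so that $D_\phi(f,qg)=\int\Phi(u,q)\,d\nu$. The norm $\|\cdot\|$ is that of $L_1(\nu)$. Distinguishing $s\le t$ from $s>t$ gives
$$\Phi(s,t)\le t\phi(0)+sL(s/t),\qquad sL(s/t)\le s+\Phi(s,t).\tag{3}$$

### 4.1 Properties of the residual bias

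A *weight* is a measurable $\omega:\mathcal X\to[0,1]$ with $\int\omega\,d\nu>0$. Put
$$m(\omega)=\frac{\int\omega u\,d\nu}{\int\omega\,d\nu},\qquad e(\omega)=\int\omega\,|u-m(\omega)|\,d\nu,\qquad b(\omega)=\int\omega\,\Phi(u,m(\omega))\,d\nu.$$

**Lemma 4.1** *(a) $B_\phi(f,g)$ depends only on the law of $u$.*

*(b) For each $j$, let $(\omega_{ij})_i$ be a finite family of weights with sum at most one. If $\sum_i\int\omega_{ij}\,d\mu\to0$, then $B_\phi(f,g)\ge\limsup_j\sum_ib(\omega_{ij})$.*

*(c) If $B_\phi(f,g)<\infty$, there is $\kappa\in(0,1)$ such that $\int\Phi(u,m)\,d\nu<\infty$ whenever $|m-1|\le\kappa$.*

*(d) If the family $\{\Phi(u,u_P)\}_P$ is uniformly integrable, then $B_\phi(f,g)=0$.*

**Proof.** We use the theorem of Dvoretzky, Wald and Wolfowitz [16]. Since $\nu$ is nonatomic, given finitely many weights $\omega_i$ with sum one and finitely many integrable functions $h$, there is a partition $(A_i)$ with $\int_{A_i}h\,d\nu=\int\omega_ih\,d\nu$ for all $i$ and $h$.

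Apply it to $1$, $u$, $|u-m(\omega_i)|$ and $\min(\Phi(u,m(\omega_i)),M)$, and let $M\to\infty$. It follows that $B_\phi$ is unchanged if partitions are replaced by finite families of weights with sum one, having $L_1$ error $\sum e(\omega_i)$ and divergence $\sum b(\omega_i)$. Replacing each weight by its conditional expectation given $u$ changes none of $m,e,b$. This proves (a).

For every constant $c$, we have $e(\omega)\le2\int\omega|u-c|\,d\nu$. In particular $e(\omega)\le2\int\omega\,d\mu$. Take partitions $Q_j$ with $\|u-u_{Q_j}\|\to0$, and complete the $j$th family by the nonzero functions $(1-\sum_i\omega_{ij})\mathbf 1_A$, $A\in Q_j$. The total $L_1$ error tends to zero, which proves (b).

Claim (c) is trivial if $u\equiv1$. Otherwise, for $m$ near 1, both $\{u<m\}$ and $\{u>m\}$ have positive measure. Hence some weight $\omega$, bounded away from zero, has $m(\omega)=m$. If $\int\Phi(u,m)\,d\nu=\infty$, then $b(\omega/j)=\infty$ for all $j$, and (b) gives $B_\phi(f,g)=\infty$.

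In (d), the trivial partition shows that $\phi(0)<\infty$ or $u>0$ almost everywhere. In both cases $\Phi(u,u_P)\to0$ in measure as $\|u-u_P\|\to0$, and Vitali's theorem applies. ■

### 4.2 Proof of Theorem 2.1

(a) Write $u_n=u_{P_n}$ and $q_n=f_n/g$, and fix $0<\varepsilon\le1/3$. For a cell $A$, put $t=\ell_n\mu(A)$ and $\hat t=\ell_n\mu_n(A)$. Bernstein's inequality gives
$$\mathbf P\{|\hat t-t|>\varepsilon a_n(1+t)\}\le2\exp\Big(-\frac{3n\varepsilon^2a_n^2}{8\ell_n}\Big).$$
By (2), a union bound and the Borel–Cantelli lemma, almost surely for large $n$,
$$q_n=(1-a_n)u_n+a_n+\theta\varepsilon a_n(1+u_n)$$
for a function $\theta$ with $|\theta|\le1$. Consequently
$$\|q_n-u_n\|\le3a_n,\tag{4}$$
and $\|q_n-u\|\to0$.

Suppose that $B_\phi(f,g)<\infty$, take $\kappa$ from Lemma 4.1(c), and let $\varepsilon=\kappa/3$. Then
$$q_n=(1-\lambda)u_n+\lambda c,\qquad\lambda=a_n(1-\theta\varepsilon),\qquad c=\frac{1+\theta\varepsilon}{1-\theta\varepsilon}\in[1-\kappa,1+\kappa].$$
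Convexity yields
$$D_\phi(f,f_n)\le D_\phi(f,f_{P_n})+2a_n\int\big[\Phi(u,1-\kappa)+\Phi(u,1+\kappa)\big]\,d\nu,\tag{5}$$
and (a) follows.

The same union bound makes (4) and (5) simultaneous over any nonrandom list of $n$ equiprobable partitions with at most $\ell_n$ cells. So the bound on the limiting error also holds for any data-based choice from such a list, provided the resulting estimate converges almost surely in $L_1$.

(b) Let $m_n=\mathbf Eq_n=(1-a_n)u_n+a_n$. Then $\Lambda=q_n/m_n=(1+N)/(1+\mathbf EN)$, where $N$ is the binomial count of the cell. For each integer $k\ge1$,
$$\mathbf EN^k\le C_k(1+\mathbf EN)^k,\qquad\mathbf E(1+N)^{-k}\le(1+\mathbf EN/2)^{-k}+e^{-\mathbf EN/8}.$$
So every moment of $\Lambda+1/\Lambda$ is bounded uniformly in $n$ and $x$.

Put $\Psi(s,t)=\Phi(s,t)+s+t$. Iterating the doubling condition gives constants $C'$ and $p$ with
$$\Phi(u,q_n)\le C'(\Lambda+1/\Lambda)^p\,\Psi(u,m_n).$$
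Now $\Phi(u,m_n)\le\Phi(u,u_n)+a_n\Phi(u,1)$, which tends to zero in $L_1(\nu)$. The nonrandom functions $\Psi(u,m_n)$ thus converge in $L_1(\nu)$. Hence $\Phi(u,q_n)$, for large $n$, is uniformly integrable under $\nu\otimes\mathbf P$.

It also tends to zero in measure, because $\mathbf E\|q_n-u\|\le\sqrt{\ell_n/n}+2a_n+\|u_n-u\|\to0$, and because $\phi(0)<\infty$ if $\nu\{u=0\}>0$. Vitali's theorem concludes. ■

### 4.3 Proof of Theorem 2.2

For $b<B_\phi(f,g)$ and $k\ge1$, let $O_{b,k}$ be the set of $f'\in\mathcal R(f)$ such that
$$\mathbf P_{f'}\{D_\phi(f',\hat f_n)>b\}>1-1/k\qquad\text{for some }n\ge k.$$
The space $\mathcal R(f)$ is complete. By Baire's theorem, applied with rational $b$, it suffices to prove that $O_{b,k}$ is open and dense.

**Openness.** For a fixed sample, $D_\phi(\cdot,\hat f_n)$ is lower semicontinuous in $L_1$. The law of the sample depends continuously on $f'$ in total variation. By Fatou's lemma, the displayed probability is lower semicontinuous in $f'$.

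**Density.** Fix $vg\in\mathcal R(f)$ and $\delta>0$. By Lemma 4.1(a), there is a partition $P$ such that $w=v_P$ satisfies $\|v-w\|<\delta$ and $\int\Phi(v,w)\,d\nu>b$. The functions
$$\Phi_M(s,t)=\inf_{t'\ge0}\{\Phi(s,t')+M|t-t'|\}$$
are $M$-Lipschitz in $t$ and increase to $\Phi$. Choose $M$ and $\rho>0$ with $\int\Phi_M(v,w)\,d\nu-M\rho>b$. Whenever $(v',w)$ has the same joint law as $(v,w)$, we then have
$$\|q-w\|\le\rho\quad\Longrightarrow\quad\int\Phi(v',q)\,d\nu>b.\tag{6}$$
The estimate is $L_1$-consistent at $wg$. So we can fix $n\ge k$ such that the set of samples $S=\{\|\hat f_n/g-w\|\le\rho\}$ has $\mathbf P_{wg}(S)>1-1/k$.

We now rearrange $v$ inside each cell, on a scale too fine for this fixed $n$. On each $A\in P$, choose a variable $\xi_A$ that is uniform on $[0,1)$ under $\nu(\cdot|A)$. Let $h_A$ be the quantile function of $v$ under $\nu(\cdot|A)$, extended with period one. For integers $R\ge1$, set
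$$v_R=h_A(R\,\xi_A)\quad\text{on }A.$$
Then $(v_R,w)$ has the same law as $(v,w)$. In particular $v_Rg\in\mathcal R(f)$ and $\|v_R-v\|<2\delta$.

By the Riemann–Lebesgue lemma for periodic functions, $\int_Ev_R\,d\nu\to\int_Ew\,d\nu$ for every Borel set $E$. The products $v_R^{\otimes n}$ are identically distributed under $\nu^{\otimes n}$, hence uniformly integrable. Their integrals converge to those of $w^{\otimes n}$ on product sets, and therefore on all Borel sets. Thus $\mathbf P_{v_Rg}(S)\to\mathbf P_{wg}(S)$. By (6), $v_Rg\in O_{b,k}$ for large $R$. ■

### 4.4 Proof of Theorem 2.3

On $\{u_P=0\}$ we have $\Phi(u,u_P)=0$ almost everywhere. Elsewhere, (3) gives, for every $c>0$,
$$\Phi(u,u_P)\le\phi(0)\,u_P+\frac1c\,\phi^\#(cu)+\frac1c\,\frac u{u_P}.$$
The first two terms are uniformly integrable as $P$ varies. The last has integral at most $1/c$. Since $c$ is arbitrary, Lemma 4.1(d) proves sufficiency.

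Now let $z=\nu\{u=0\}>0$. If $\phi(0)=\infty$, then $B_\phi(f,g)=\infty$ by Lemma 4.1(c). Suppose instead that $\int\phi^\#(cu)\,d\nu=\infty$ for some $c$, and fix $\delta>0$.

Split $\{u>0\}$ into finitely many sets of $\mu$-measure less than $\delta$. On one of them, say $E$, the function $\sup_{s\ge1}(cuL(s)-s)_+$ has infinite integral. By monotone convergence, there are finitely many disjoint sets $E_i\subset E$ of positive measure and numbers $s_i\ge1$ such that
$$c\,\mu(E_i)L(s_i)\ge s_i\,\nu(E_i)\ \text{ for all }i,\qquad\sum_ic\,\mu(E_i)L(s_i)\ge z.$$
Put $\theta=\min\big(1,\,z/\sum_is_i\nu(E_i)\big)$ and
$$\omega_i=\theta\,\mathbf 1_{E_i}+\frac{\theta(s_i-1)\nu(E_i)}z\,\mathbf 1_{\{u=0\}}.$$
These weights have sum at most one and total $\mu$-mass less than $\delta$. Also $m(\omega_i)=\mu(E_i)/(s_i\nu(E_i))$. Jensen's inequality on each $E_i$ gives
$$\sum_ib(\omega_i)\ge\theta\sum_i\mu(E_i)\big(L(s_i)-1\big)\ge z/c-\delta.$$
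By Lemma 4.1(b), $B_\phi(f,g)\ge z/c>0$. ■

### 4.5 Proof of Theorem 2.4

We need two lemmas. The first produces densities with infinite residual bias.

**Lemma 4.2** *Let $T_j$, $j\ge1$, be positive random variables with at most two values, and let $c_j\ge1+\mathbf ET_j$ satisfy $\mathbf E\,\Phi(T_j,\mathbf ET_j)\ge4^jc_j$. Take disjoint sets $E_j$ with $\nu(E_j)=2^{-j-1}/c_j$. Let $u$ be distributed as $T_j$ on $E_j$, and equal elsewhere to the constant that makes $\int u\,d\nu=1$. Then $u>0$ and $B_\phi(ug,g)=\infty$.*

**Proof.** Both $\nu(E_j)$ and $\mu(E_j)$ are at most $2^{-j-1}$, so the constant exists and is positive. Moreover $b(\mathbf 1_{E_j})\ge2^{j-1}$, and Lemma 4.1(b) applies. ■

For $0<m\le1$ and $t\ge m$, let $T_{m,t}$ have mean $m$ and values in $\{m/2,t\}$. Then $m/2\le t\,\mathbf P\{T_{m,t}=t\}\le m$, and so
$$\mathbf E\,\Phi(T_{m,t},m)\ge\tfrac m2\big(L(t/m)-1\big).\tag{7}$$

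The second lemma shows that $\mathcal R(f)$, taken alone, may admit a consistent estimate even when its residual bias is infinite.

**Lemma 4.3** *If $u>0$ and $\int\Phi(u,m)\,d\nu<\infty$ for all $m>0$, then some estimate is consistent on $\mathcal R(f)$.*

**Proof.** For $q\ge0$ and an integer $M\ge1$, let $\tau_Mq$ be $q$ clipped to $[1/M,M]$ and divided by its $\nu$-integral. Put $d(v,q)=\int|\sqrt v-\sqrt q|\,d\nu$ and
$$\Delta(M,\varepsilon)=\sup\Big\{\int\Phi(v,\tau_Mq)\,d\nu:\ vg\in\mathcal R(f),\ d(v,q)\le\varepsilon\Big\}.$$
Fix $M$. If $v_kg\in\mathcal R(f)$ and $d(v_k,q_k)\to0$, then $\Phi(v_k,\tau_Mq_k)-\Phi(v_k,\tau_Mv_k)\to0$ in measure. Both terms are bounded by $\Phi(v_k,M^{-2})+\Phi(v_k,M^2)$, which is integrable and has a fixed law. Hence
$$\lim_{\varepsilon\downarrow0}\Delta(M,\varepsilon)=\int\Phi(u,\tau_Mu)\,d\nu.$$
This tends to zero as $M\to\infty$, by dominated convergence. Indeed the normalizing constant $Z$ tends to 1 and $\tau_Mu$ lies between $u/Z$ and $1/Z$, so that $\Phi(u,\tau_Mu)\le Cu+\Phi(u,1/2)+\Phi(u,2)$ for large $M$. We may therefore choose $\varepsilon(M)>0$ with $\Delta(M,\varepsilon(M))\to0$.

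It remains to bound the distance to the true ratio $v$ from the data. The number $J=\int\sqrt v\,d\nu$ is known, being constant on $\mathcal R(f)$. By the Cauchy–Schwarz inequality and $\int\sqrt{v_P}\,d\nu\le1$,
$$d(v,v_P)^2\le\int\frac{(\sqrt v-\sqrt{v_P})^2}{\sqrt{v_P}}\,d\nu=2\Big(\int\sqrt{v_P}\,d\nu-J\Big).$$
Let $q_n=f_n/g$. By (4), eventually $d(q_n,v_{P_n})\le\sqrt{3a_n}$. Thus, almost surely for large $n$, $d(v,q_n)$ is at most the observable quantity
$$\varepsilon_n=\sqrt{3a_n}+\Big[2\Big(\int\sqrt{q_n}\,d\nu-J+\sqrt{3a_n}\Big)_+\Big]^{1/2},$$
and $\varepsilon_n\to0$. Let $M_n$ be the largest $M\le n$ with $\varepsilon(M)\ge\varepsilon_n$, or 1 if there is none. Then $M_n\to\infty$, and $g\,\tau_{M_n}q_n$ is consistent. ■

We turn to the theorem. The implications (ii)⇒(iii) and (iv)⇒(v) are trivial.

**(i) implies (ii).** Take $C\ge1$ with $L(tL(t))\le CL(t)$ for all $t$. We claim that, for all $s,r>0$,
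$$L(sr)\le C\max(L(s),r).\tag{8}$$
This is clear if $r\le L(s)$, or if $L\le r$ everywhere. Otherwise $L(t)=r$ for some $t\ge s$, and $L(sr)\le L(tL(t))\le Cr$.

Applying (8) twice with $r=\sqrt{s/t}$ gives $L(s)\le C^2\big(L(t)+\sqrt{s/t}\big)$. Therefore
$$\phi^\#(ct)\le cC^2\,tL(t)+c^2C^4t/4.$$
Since $tL(t)\le t+\phi(t)$, Theorem 2.3 gives $B_\phi(f,g)=0$ whenever $D_\phi(f,g)<\infty$. Theorem 2.1 gives (ii).

**(i) implies (iv) and the final assertion.** Given estimates $\hat f^k_n$, $k\ge1$, define the positive density
$$g'(x)=\frac12\,g(x)+\sum_{k,n\ge1}2^{-k-n-1}\int\hat f_n^k(x;y)\,d\nu^{\otimes n}(y).$$
Suppose that the $k$th estimate is consistent at $f$. For some $n$, the set of samples on which $D_\phi(f,\hat f_n^k)\le1$ has positive probability, hence positive $\nu^{\otimes n}$-measure. Let $q$ be the $\nu^{\otimes n}$-average of $\hat f_n^k$ over this set. Then $D_\phi(f,q)\le1$ by convexity, and $g'\ge q/r$ for some $r\ge1$. By (3) and (8),
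$$\Phi(f,g')\le\phi(0)g'+Cr\,fL(f/q)\le\phi(0)g'+Cr\big(f+\Phi(f,q)\big).$$
So $D_\phi(f,g')<\infty$. Condition (i) does not involve $g$, so (ii) holds for every positive reference density. Applied to $g'$, it gives (iv). The case of a single estimate gives the necessity in the final assertion, and (ii) gives the sufficiency.

**If (i) fails, so do (iii) and (v).** Fix $j\ge1$ and put
$$c(T)=\mathbf E\big[1+T+\Phi(T,j)+\Phi(T,1/j)\big].$$
We show that $\mathbf E\,\Phi(T,\mathbf ET)/c(T)$ is unbounded over positive two-valued $T$.

Suppose first that $\phi(0)=\infty$. Let $m\ge j$, and let $T$ equal $s$ or $2m-s$ with equal probabilities. As $s\to0$, we have $c(T)\le j\phi(s/m)+O(1)$, whereas $\mathbf E\,\Phi(T,m)\ge\frac m2\phi(s/m)$. The lower limit of the ratio is at least $m/(2j)$, and $m$ is arbitrary.

Suppose next that $\phi(0)<\infty$. By (3), $c(T_{m,t})\le C_j(1+mL(jt))$. If the ratio were bounded, (7) would give a constant $K$ with
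$$L(t/m)\le1+K\big(1/m+L(jt)\big).$$
For $s\ge1$, take $t=s/j$ and $m=1/(jL(s))$. This gives $L(sL(s))\le1+K(j+1)L(s)$, so (i) would hold.

We can thus apply Lemma 4.2 with $c_j=c(T_j)$. The resulting density $f=ug$ is positive and has $B_\phi(f,g)=\infty$. For fixed $m>0$ and large $j$, convexity gives $\mathbf E\,\Phi(T_j,m)\le c_j$. Hence $\int\Phi(u,m)\,d\nu<\infty$ for every $m>0$. In particular $D_\phi(f,g)<\infty$, and (iii) fails by Corollary 2.1.

Finally, consider the estimate of Lemma 4.3 and the modified histogram. The first is consistent on $\mathcal R(f)$. The second is consistent at every $f'_P$ with $f'\in\mathcal R(f)$: the ratio $f'_P/g$ takes finitely many positive values, so its residual bias is zero by Lemma 4.1(d). By Theorem 2.2, no estimate is consistent on both sets. So (v) fails. ■

### 4.6 Proof of Theorem 2.5

Let $f_n^k$ be a modified histogram with reference density $g_k$. We first identify a reference at finite divergence from $f$, by testing closed sets in the limit as in Dembo and Peres [17]. We then use it to combine the $f_n^k$.

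**Step 1.** For integers $k\ge1$ and $M\ge2$, let
$$\mathcal C_{k,M}=\Big\{f:\int\Phi\big(f,(1-\tfrac1M)g_k\big)+\int\Phi\big(f,(1+\tfrac1M)g_k\big)\le M\Big\}.$$
This set of densities is closed and convex in the separable space $L_1$. It is therefore defined by countably many inequalities $\int h_jf\le c_j$ with $|h_j|\le1$. Reject it at time $n$ if $\int h_j\,d\mu_n>c_j+n^{-1/3}$ for some $j\le n$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely each set is eventually accepted if it contains $f$, and eventually rejected otherwise.

Enumerate the pairs $(k,M)$ and select the first accepted one among the first $n$, or the first pair if none is accepted. We may assume that some $B_\phi(f,g_k)$ is finite. By Lemma 4.1(c), $f$ then belongs to one of the sets. So the selected pair $(k^*,M)$ is eventually constant, with $f\in\mathcal C_{k^*,M}$. Put $q=g_{k^*}$. By convexity, $\Phi(f,q)$ is integrable.

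**Step 2.** Let
$$I_n=\Big\{k\le n:\int|f_n^k-f_n^1|\le2^{-k}\Big\}.$$
Every $f_n^k$ converges almost surely to $f$ in $L_1$, so every $k$ eventually belongs to $I_n$. Let $\tilde f_n(x)$ be the point of the interval
$$\Big[\min_{k\in I_n}f_n^k(x),\ \max_{k\in I_n}f_n^k(x)\Big]$$
that is nearest to $q(x)$. By dominated convergence for series,
$$\int|\tilde f_n-f_n^1|\le\sum_{k\in I_n}\int|f_n^k-f_n^1|\to0.$$
Hence $\tilde f_n\to f$ in $L_1$.

For each $k\in I_n$, the value $\tilde f_n(x)$ lies between $q(x)$ and $f_n^k(x)$. So $\Phi(f,\tilde f_n)\le\max\{\Phi(f,f_n^k),\Phi(f,q)\}$, and consequently
$$\Phi(f,\tilde f_n)\le\Phi(f,f_n^k)+\min\{\Phi(f,\tilde f_n),\Phi(f,q)\}.$$
The integral of the last term tends to zero by dominated convergence. Theorem 2.1 gives $\limsup_n\int\Phi(f,\tilde f_n)\le B_\phi(f,g_k)$ for every $k$.

**Step 3.** Let $z_n=\int\tilde f_n-1$ and $\lambda_n=|z_n|/(|z_n|+1/M)$, so that $\lambda_n\to0$. The function
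$$\hat f_n=(1-\lambda_n)\tilde f_n+\lambda_n\big(1-\operatorname{sign}(z_n)/M\big)\,q$$
is a density. By convexity, eventually $D_\phi(f,\hat f_n)\le\int\Phi(f,\tilde f_n)+\lambda_nM$. ■

### 4.7 Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Put $K=\|u\|_\infty$ and $z=\nu\{u=0\}$. On each cell $A$ with $\mu(A)>0$, we have $\int_Au^2/u_P\,d\nu\le K\nu(A)$. So, for $\varepsilon>0$,
$$D_\phi(f,f_P)\le\int\frac{u^2}{\max(u_P,\varepsilon)}\,d\nu-1+K\,\nu\{u_P<\varepsilon\}.$$
As $\|u-u_P\|\to0$, the integral converges to a number at most 1. Thus $B_\phi(f,g)\le K\nu\{u\le\varepsilon\}$, and letting $\varepsilon\to0$ gives $B_\phi(f,g)\le Kz$.

Conversely, let $A=\{u=0\}\cup E$, where $E\subset\{u>K-\varepsilon\}$ has small positive measure. Then
$$b(\mathbf 1_A)=\frac{\nu(A)}{\mu(E)}\int_Eu^2\,d\nu-\mu(E)\ge(K-\varepsilon)z-\mu(E),$$
and Lemma 4.1(b) concludes. ■

**Proof of Proposition 3.2.** By Corollary 2.1, we must decide whether the residual bias vanishes on $\mathcal F_{p,r}$. For sufficiency we use Lemma 4.1(d). For necessity we use Lemma 4.2 with $c(T)=\mathbf E(1+T+T^p+T^{-r})$, which places the resulting density in $\mathcal F_{p,r}$.

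Let $\alpha>1$, so that $\Phi(u,u_P)\le C(u_P+u^\alpha u_P^{1-\alpha})$. By Jensen's inequality, $\int u_P^{-1-r}\,d\mu\le\int u^{-r}\,d\nu$. Under the stated condition, Hölder's inequality with respect to $\mu$ gives, for every Borel set $E$,
$$\int_Eu^\alpha u_P^{1-\alpha}\,d\nu\le\Big(\int_Eu^p\,d\nu\Big)^{\frac{\alpha-1}{p-1}}\Big(\int u^{-r}\,d\nu\Big)^{\frac{\alpha-1}{r+1}}.$$
This proves uniform integrability.

If the condition fails, take $T=T_{m,t}$ with $t=m^{-(r+1)/(p-1)}$ and $m\to0$. Then $c(T)=O(m^{-r})$. By (7), $\mathbf E\,\Phi(T,m)/c(T)$ is at least a constant multiple of
$$m^{(r+1)\left[1-(\alpha-1)\left(\frac1{p-1}+\frac1{r+1}\right)\right]},$$
which tends to infinity.

Let $\alpha<0$, so that $\Phi(u,u_P)\le C(u+u^\alpha u_P^{1-\alpha})$. Under the stated condition, Hölder's and Jensen's inequalities give
$$\int_Eu^\alpha u_P^{1-\alpha}\,d\nu\le\Big(\int u^p\,d\nu\Big)^{\frac{1+|\alpha|}p}\Big(\int_Eu^{-r}\,d\nu\Big)^{\frac{|\alpha|}r},$$
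and uniform integrability follows. If the condition fails, let $T$ equal $t$ or $t^{-p/r}$ with equal probabilities, and let $t\to\infty$. Then $c(T)=O(t^p)$, while $\mathbf E\,\Phi(T,\mathbf ET)$ has order $t^{1+|\alpha|+p|\alpha|/r}$. The ratio again tends to infinity. ■

## References

[1] Liese, F. and Vajda, I., 1987, *Convex Statistical Distances*. Teubner, Leipzig.

[2] Barron, A. R., 1988, The convergence in information of probability density estimators. *IEEE International Symposium on Information Theory*, Kobe.

[3] Barron, A. R., Györfi, L. and van der Meulen, E. C., 1992, Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory*, **38**, 1437–1454.

[4] Györfi, L., Liese, F., Vajda, I. and van der Meulen, E. C., 1998, Distribution estimates consistent in $\chi^2$-divergence. *Statistics*, **32**, 31–57.

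[5] Berlinet, A., Vajda, I. and van der Meulen, E. C., 1998, About the asymptotic accuracy of Barron density estimates. *IEEE Transactions on Information Theory*, **44**, 999–1009.

[6] Kieffer, J. C., 1978, A unified approach to weak universal source coding. *IEEE Transactions on Information Theory*, **24**, 674–682.

[7] Györfi, L., Páli, I. and van der Meulen, E. C., 1994, There is no universal source code for an infinite source alphabet. *IEEE Transactions on Information Theory*, **40**, 267–271.

[8] Berlinet, A., Biau, G. and Rouvière, L., 2005, Parameter selection in modified histogram estimates. *Statistics*, **39**, 91–105.

[9] Devroye, L. and Lugosi, G., 2001, *Combinatorial Methods in Density Estimation*. Springer, New York.

[10] Yang, Y., 2000, Mixing strategies for density estimation. *The Annals of Statistics*, **28**, 75–87.

[11] Baraud, Y., Birgé, L. and Sart, M., 2017, A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, **207**, 425–517.

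[12] Compton, S. and Li, J., 2026, Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

[13] Bousquet, O., Kane, D. and Moran, S., 2019, The optimal approximation factor in density estimation. *Conference on Learning Theory*; arXiv:1902.05876.

[14] Devroye, L., 1983, On arbitrarily slow rates of global convergence in density estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **62**, 475–483.

[15] Freedman, D. A., 1965, On the asymptotic behavior of Bayes estimates in the discrete case II. *The Annals of Mathematical Statistics*, **36**, 454–456.

[16] Dvoretzky, A., Wald, A. and Wolfowitz, J., 1951, Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, **1**, 59–74.

[17] Dembo, A. and Peres, Y., 1994, A topological criterion for hypothesis testing. *The Annals of Statistics*, **22**, 106–117.
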